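# A Patience Threshold for Computing Dynamically Stable Matchings

Claude

*Autonomous unpublished manuscript*

*A matching is dynamically stable if no two contemporaries prefer each other and nobody is sure to gain by waiting. We determine when one can be computed efficiently in one-to-one markets with known arrivals, strict preferences, and a finite horizon. Suppose one side will wait at most $K_H$ periods for a better partner and the other at most $K_C$. If $K_H+K_C\le 1$, a rolling form of Deferred Acceptance finds a dynamically stable matching in polynomial time. Otherwise, finding one is PSPACE-complete. Hardness holds in adoption markets where children never want to wait, all children share one ranking of homes, and homes will wait at most two periods. For each fixed horizon, a second algorithm runs in polynomial time at any level of patience.* (JEL C78, D47)

Stability is useful in static market design because Deferred Acceptance (DA) computes it. When participants arrive over time and matches are irreversible, the corresponding notion is the dynamic stability of Doval (2022). She proves that dynamically stable matchings exist and that the property is necessary for timely participation. Her definition is recursive, and the existence proof takes each agent's worst case over exponentially many continuation markets.

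Whether there is a counterpart of DA matters for applications. Highsmith (2024), designing mechanisms for adoption from foster care, records the computation of dynamically stable matchings as an open question and attributes it to Doval. He turns instead to weak fairness and patience-freeness, which let the matchmaker penalize a home that declines a child. We ask whether a matchmaker who knew all preferences and future arrivals could efficiently compute the stronger solution.

The answer depends on patience, the number of periods that an agent would wait to exchange an acceptable partner for a better one. We classify every pair of patience bounds (Theorem 1). The problem is polynomial if one side never wants to wait and the other will wait at most one period (Theorem 2). It is PSPACE-complete if one side will wait two periods (Theorem 4), or if both will wait one (Theorem 5). The hardness concerns finding *any* dynamically stable matching, so it passes to every nonempty refinement. Unless $\mathrm{P}=\mathrm{PSPACE}$, dynamic stability has no general polynomial-time algorithm.

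Long horizons are essential to this conclusion. We give an algorithm for arbitrary patience whose running time is polynomial for each fixed number of periods (Theorem 3). It covers, for example, assignment systems that run in two or three rounds.

### Institutional Details

We use the language of adoption, although the results apply to any market fitting the model. In the system that Highsmith describes, a county acts for the children and wants them placed quickly. A home may turn down a placement in the hope of a better one. Patience is therefore one-sided, and Theorems 2 and 4 locate the threshold for this case. Our patience bounds restrict preferences only. An agent whom nobody takes remains in the market indefinitely.

### Literature Contribution

The closest computational work is by Kawase, Yamaguchi, and Yokoi (2018). In their game, firms make offers in a fixed order and workers accept or reject irrevocably. Computing the subgame perfect equilibrium is polynomial when all lists on one side have length at most two, and PSPACE-complete with lists of length three. Our first algorithm adapts their sequentially fixing DA to dated matches. We prove that it works with lists of any length, under a bound on patience instead.

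Like them, we reduce from quantified Boolean formulas and build logic gates from decisions to wait. Two obstacles are absent from their game. First, an agent who considers waiting may conjecture that its contemporaries act against their own interests, so solutions need not be unique and a reduction must control all of them. Second, an agent with bounded patience will not wait for a long computation to end.

Our second algorithm truncates preferences at conjectured payoffs, as do Sasaki and Toda (1996) and Doval (2022). Hafalir (2008) and Doval and Schenone (2024) enlarge sets of conjectures iteratively to obtain existence. We show that one new conjecture per round, and polynomially many rounds, suffice. We know of no earlier complexity classification for dynamic stability.

### Paper Organization

Section I gives the model and the classification. Section II presents the algorithms, and section III presents the hardness results. Section IV discusses applications, and section V concludes. Longer proofs are in Appendix A.

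## I Model

### I.A Primitives

There are finite sets of children $C$ and homes $H$, and periods $1,\dots,T$. Agent $i$ arrives at a known date $t_i$. Let $E$ be the set of mutually acceptable child-home pairs, and call the members of such a pair *neighbors*.

Agent $i$ has a strict order $\succ_i$ over dated matches $(j,t)$, where $j$ is a neighbor. Never matching, written $\varnothing$, is ranked last. The input lists the arrivals of each period, so its size is at least $T$.

**Assumption 1.** Every agent prefers $(j,t)$ to $(j,t+1)$. Its ranking of partners at a given date does not depend on the date.

This covers Highsmith's additive waiting costs and Doval's geometric discounting with positive discount factors, in both cases without ties.

Agent $i$ has *patience at most $K$* if $(j,t)\succ_i(j',t')$ for all neighbors $j,j'$ whenever $t'>t+K$. An agent with patience at most $0$ is *impatient*. Let $\mathcal M(K_H,K_C)$ be the class of markets in which homes have patience at most $K_H$ and children have patience at most $K_C$.

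### I.B Dynamic Stability

A *state* $(t,S)$ consists of a date and the set $S$ of agents not matched before it, including those yet to arrive. An agent $i\in S$ is *present* if $t_i\le t$. A *spot matching* $\mu$ is a set of disjoint pairs of present neighbors. It leads to the state $(t+1,S-\mu)$, in which its members have been removed. It is *internally stable* if no two neighbors, both matched by $\mu$, prefer each other to their partners.

An *outcome* from $(t,S)$ is a sequence $m=(\mu_t,\dots,\mu_T)$ of successive spot matchings. Write $m(i)$ for $i$'s dated match, or $\varnothing$.

The set $D(t,S)$ of *dynamically stable* outcomes is defined recursively. At $T+1$ it contains only the empty outcome. For $t\le T$, an outcome $m=(\mu,m')$ belongs to $D(t,S)$ if the following hold.

- **(D1)** $m'\in D(t+1,S-\mu)$.
- **(D2)** No present neighbors $c,h$ *block*, meaning $(h,t)\succ_c m(c)$ and $(c,t)\succ_h m(h)$.
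- **(D3)** Each $i$ matched by $\mu$ has a *conjecture* that justifies matching now. This is an internally stable spot matching $\bar\mu$ leaving $i$ unmatched, together with some $\bar m\in D(t+1,S-\bar\mu)$ such that $m(i)\succeq_i\bar m(i)$.

This is Definition 6 of Doval (2022) for deterministic arrivals. By her Remark 1, the condition in (D3) need only be checked for agents matched in the current period. Pairs outside $E$ neither match nor block under her definition.

Say that a present agent $i$ *secures* $(j,s)$ at a state if every spot matching that leaves $i$ unmatched, followed by any dynamically stable continuation, gives $i$ a match at least as good as $(j,s)$.

**Lemma 1.** *Let $m\in D(t,S)$.*

*(a) Every tail of $m$ is dynamically stable from the state where it starts.*

*(b) If $m$ matches $c$ with $h$, it does so at date $\max\{t,t_c,t_h\}$.*

*(c) If $i$ secures $(j,s)$ at $(t,S)$, then $m(i)\succeq_i(j,s)$.*

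*Proof.* Part (a) follows from (D1). For (b), a pair matched later would block at that date. For (c), apply (D3) if $i$ is matched at $t$, and (D1) otherwise. ∎

### I.C The Threshold

Our problem is to find an element of $D(1,C\cup H)$. We call this search problem *PSPACE-complete* if it can be solved in polynomial space and every problem in PSPACE reduces to it in polynomial time.

**Theorem 1.** *Fix integers $K_H,K_C\ge0$, and let the horizon be part of the input. Finding a dynamically stable outcome in $\mathcal M(K_H,K_C)$ takes polynomial time if $K_H+K_C\le1$. It is PSPACE-complete if $K_H+K_C\ge2$.*

*Proof.* The definitions are symmetric in the two sides. Theorem 2 therefore gives the first statement, and Theorem 3 gives the space bound. If $K_H+K_C\ge2$, the class contains $\mathcal M(2,0)$, $\mathcal M(0,2)$, or $\mathcal M(1,1)$. Theorems 4 and 5 reduce the evaluation of quantified Boolean formulas to these classes, and that problem is PSPACE-complete (Stockmeyer and Meyer 1973). ∎

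## II Computing Dynamically Stable Matchings

### II.A One Period of Patience

Given a state, form the static market $G(t,S)$ on the agents in $S$. Its *contracts* are the triples $(c,h,s)$ such that $c,h\in S$ are neighbors and $\max\{t,t_c,t_h\}\le s\le T$. Each agent may hold one contract and ranks contracts by $\succ_i$. An allocation is *stable* if there is no contract that both of its parties prefer to what they hold.

#### Rolling Deferred Acceptance

**Step 1:** At state $(t,S)$, run home-proposing DA on the contracts of $G(t,S)$.

**Step 2:** Carry out the resulting contracts dated $t$. Discard the others and move to the next period.

**Theorem 2.** *In $\mathcal M(1,0)$, Rolling Deferred Acceptance produces a dynamically stable outcome. It makes at most $|E|T^2$ proposals.*

*Proof.* See Appendix A. ∎

The difficulty is that recomputation can improve a home's prospects after its rivals leave. To find a conjecture that discourages waiting, we let the home apply only for future matches that it prefers to its present one. Strategy-proofness says that it gets none of them. The Rural Hospitals Theorem carries this failure through one recomputation, which is all that one period of patience requires.

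### II.B Fixed Horizons

The next algorithm starts with every agent unwilling to match today. An agent lowers its standards only after seeing an outcome in which waiting goes badly.

#### Descending Deferred Acceptance

**Step 0:** At state $(t,S)$, return the empty outcome if $t>T$. Otherwise set $A_i=\emptyset$ for every present $i$.

**Step 1:** Run DA on the present agents, allowing only pairs with $h\in A_c$ and $c\in A_h$. Call the result $\mu$.

**Step 2:** Run the algorithm recursively at $(t+1,S-\mu)$ to obtain $m'$. Set $m=(\mu,m')$.

**Step 3:** For each present $i$ left unmatched by $\mu$, add to $A_i$ every present neighbor $j$ with $(j,t)\succ_i m(i)$. If no set changes, return $m$. Otherwise go to Step 1.

**Theorem 3.** *At any level of patience, Descending Deferred Acceptance produces a dynamically stable outcome. It uses polynomial space, and its running time is at most $(2|E|+1)^T$ times a polynomial in the input size.*

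*Proof.* See Appendix A. ∎

The unsuccessful rounds supply the conjectures required by (D3). The algorithm never needs to find an agent's worst conjecture.

## III Computational Barriers

### III.A Foresight

We describe preferences by lists, with the best partner first. Each construction fixes $K\in\{1,2\}$ and a waiting cost of $1$ per period. The entries of a list receive distinct, decreasing values in $(0,1/4)$. If the list contains the symbol $\gg$, the entries before it receive an additional $K+1/2$.

Thus an agent whose list has no $\gg$ is impatient. Otherwise, the agent will wait up to $K$ periods, and no longer, to move from the lower tier to the upper tier. Within a tier, an earlier match is always better. Geometric discounting with any fixed rational $\delta\in(0,1)$ gives the same orders if each value $V$ is replaced by a close rational approximation of $\delta^{-V}$.

A simple example shows that short waits can transmit information over long horizons.

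**Proposition 1.** *For every $T\ge2$, there are two markets in $\mathcal M(1,0)$ that differ by one child arriving at $T$ and have no first-period spot matching in common among their dynamically stable outcomes.*

*Proof.* Take $K=1$. Home $d_t$ and child $y_t$ arrive at $t$. Child $y_t$ lists $d_t,d_{t-1}$, omitting $d_0$. For $t<T$, home $d_t$ lists $y_{t+1}\gg y_t$.

In the first market, $d_T$ lists only $y_T$. Working backward, (D2) forces $d_t$ to match with $y_t$ at every $t$.

In the second market, a child $y^*$ also arrives at $T$, and $d_T$ lists $y^*,y_T$. From any state at $T$, home $d_T$ takes $y^*$, so $d_{T-1}$ gets $y_T$ if present. Inductively, each $d_t$ with $t<T$ secures $(y_{t+1},t+1)$ and leaves $y_t$ to $d_{t-1}$. Hence nobody matches in period 1. ∎

### III.B Two Periods of Patience on One Side

**Theorem 4.** *From a quantified Boolean formula, one can construct in polynomial time a market in $\mathcal M(2,0)$ and a designated pair with the following property. The pair matches in period 1 in every dynamically stable outcome if the formula is false, and in none if it is true. Every agent has at most six neighbors, and all children rank their neighbors by one common order of homes.*

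*Proof.* See Appendix A. ∎

With a common order, every static submarket has a unique stable matching, found by serial dictatorship. The hardness therefore comes from timing.

Each variable is set by a home's decision to wait. Later agents evaluate the formula, and chains like the one in Proposition 1 report the result backward. Every home in such a chain may conjecture that the rest of the market makes mistakes in the current period. We build gates that remain correct under all of these mistakes together.

### III.C One Period of Patience on Each Side

**Theorem 5.** *From a quantified Boolean formula, one can construct in polynomial time a market in $\mathcal M(1,1)$ and a designated pair with the following property. The pair matches in period 1 in every dynamically stable outcome if the formula is true, and in none if it is false.*

*Proof.* See Appendix A. ∎

Here a chain has a waiting decision in every period, so no period is free of conjectured mistakes. We instead let the two sides take turns in a game. Waiting by one side and waiting by the other implement the two quantifiers.

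**Corollary 1.** *If $K_H+K_C\ge2$, computing an outcome of any solution concept that selects a nonempty set of dynamically stable outcomes is PSPACE-hard on $\mathcal M(K_H,K_C)$. This holds with a common additive waiting cost, and with any fixed common rational discount factor in $(0,1)$.*

*Proof.* In Theorems 4 and 5, every dynamically stable outcome reveals the truth value. Section III.A gives both utility representations. ∎

One such concept is the continuation-value-respecting dynamic stability of Doval and Schenone (2024).

## IV Applied Insights

Suppose that children are impatient and homes bear a cost $w_h$ per period. Theorem 2 applies when each home's values for acceptable children span less than $2w_h$. The markets of Theorem 4 have spans below $2.75w_h$.

Highsmith's simulations use acceptable values in $[0,1]$ and $w_h=0.04$ per month. With that cost, hardness appears at a span of $0.11$. Covering the full range of values by Theorem 2 would take about thirteen months between matching rounds. These are worst-case statements, and they do not show that his simulated markets are hard.

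Proposition 1 identifies a separate obstacle. Even in the tractable class, today's placements can depend on the last arrival. Patience-free mechanisms avoid both obstacles, since Highsmith's Ascending DA runs in polynomial time and uses no knowledge of the future.

## V Conclusion

With known arrivals, dynamic stability can be computed efficiently when the two sides' patience bounds sum to at most one. Any larger sum makes the problem PSPACE-complete, and selecting among dynamically stable outcomes does not help. A fixed horizon restores polynomial time. We leave open whether the horizon must appear in the exponent of the market size.

## Appendix A: Proofs

We use Lemma 1 throughout. When we say that two agents must match and give no other reason, they would otherwise block.

**Theorem 2.** *Rolling Deferred Acceptance is dynamically stable in $\mathcal M(1,0)$.*

*Proof.* We use three results of Hatfield and Milgrom (2005), specialized to one-to-one matching with contracts and strict preferences.

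- (F1) Home-proposing DA yields a stable allocation that every home weakly prefers to every other stable allocation.
- (F2) All stable allocations match the same agents.
- (F3) No home obtains a better contract from home-proposing DA by misreporting its list of contracts.

Let $X(t,S)$ be the DA allocation of $G(t,S)$, and let $R(t,S)$ be the algorithm's outcome from $(t,S)$.

We first note a *restriction property*. Suppose $X$ is stable in $G(t,S)$ for some reported lists, and $\mu$ is its part dated $t$. Then $X\setminus\mu$ is stable in $G(t+1,S-\mu)$ for the same lists. Indeed, the remaining agents keep their contracts and no new contract appears. With (F1) and backward induction, this gives

$$R(t,S)(h)\succeq_h X(t,S)(h)\qquad\text{for every home }h\in S.\tag{1}$$

We prove $R(t,S)\in D(t,S)$ for all states by backward induction. Condition (D1) is the inductive hypothesis.

(i) *No pair blocks.* Let $c,h$ be present neighbors with $(c,t)\succ_h R(t,S)(h)$. By (1) and stability, $c$ prefers her contract in $X(t,S)$ to $(h,t)$. She is impatient, so that contract is dated $t$ and is carried out. The pair does not block.

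(ii) *Children satisfy (D3).* A child matched at $t$ can conjecture the empty spot matching followed by $R(t+1,S)$. She prefers her match to anything later.

(iii) *Homes satisfy (D3).* Let $h$ receive $(c,t)$. Shorten its list in $G(t,S)$ to the contracts that are dated after $t$ and are better than $(c,t)$, in their true order. Let $X'$ be the resulting DA allocation. By (F3), $h$ is unmatched in $X'$.

Let $\bar\mu$ be the part of $X'$ dated $t$. It leaves $h$ unmatched. It is internally stable, because its members report truthfully and a blocking pair among them would block $X'$. Put $\bar S=S-\bar\mu$. By the restriction property, $X'\setminus\bar\mu$ is stable in $G(t+1,\bar S)$ with $h$'s shortened list.

Suppose that $X(t+1,\bar S)$, computed with the true lists, gave $h$ a contract better than $(c,t)$. That contract is on the shortened list, so this allocation would also be stable with the shortened list. Two stable allocations would then disagree on whether $h$ is matched, contradicting (F2).

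Consequently, if $R(t+1,\bar S)$ matches $h$ at $t+1$, the match is worse than $(c,t)$. Any later match is worse because $h$ has patience at most one, and so is $\varnothing$. Thus $\bar\mu$ followed by $R(t+1,\bar S)$ is the required conjecture.

Finally, the algorithm runs DA $T$ times, each time on at most $|E|T$ contracts. ∎

**Theorem 3.** *Descending Deferred Acceptance is dynamically stable and satisfies the stated bounds.*

*Proof.* Every round but the last enlarges some $A_i$, and $\sum_i|A_i|\le2|E|$. A call therefore makes at most $2|E|+1$ recursive calls. The recursion has depth $T$, and each level stores polynomially much information. This proves the bounds.

We prove correctness by backward induction, which gives (D1). Each $A_i$ is always an initial segment of $i$'s ranking of its present neighbors. Hence the matching $\mu$ of every round is internally stable: two matched agents who preferred each other would form an allowed pair, contradicting the stability of DA.

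Let $m=(\mu,m')$ be returned, and suppose $(j,t)\succ_i m(i)$ for present neighbors $i,j$. If $\mu$ matches $i$, then $j\in A_i$ because $A_i$ is an initial segment. If not, then $j\in A_i$ because the last round changed nothing. A pair violating (D2) would therefore be allowed in Step 1 and would block $\mu$ there. This is impossible.

Finally, let $\mu$ match $i$ with $j$. Then $j$ entered $A_i$ in an earlier round. That round left $i$ unmatched at $t$ and gave it something worse than $(j,t)$. Its spot matching was internally stable and its continuation was dynamically stable. It is the conjecture required by (D3). ∎

**Theorem 4.** *Hardness in $\mathcal M(2,0)$.*

*Proof.* Write the formula as $Q_1\xi_1\cdots Q_n\xi_n\,\varphi$. By adding a variable, assume that $Q_1=\exists$ and that $\xi_1$ does not occur in $\varphi$. Player $i$ *wants* the value true if $Q_i=\exists$, and false otherwise.

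We use a circuit whose gates have one or two inputs and two outputs, the OR and the NOR of the inputs. A *signal* is a variable or a gate output, and each signal may be read at most once. A one-input gate returns its input and the negation. A second gate applied to the negation gives another copy of the input. We can therefore build such a circuit of polynomial size with distinct gate outputs $o_1,\dots,o_n$, read by no gate, where $o_i$ is true exactly when $\varphi$ has the value that player $i$ wants.

*The market.* Take $K=2$. Time is divided into blocks of six periods. There is one block for each variable, in order, followed by one for each gate, in topological order. In a block starting at $\tau$, periods $\tau$ and $\tau+4$ are *quiet* and the others are *noisy*. No two quiet periods are consecutive, and $T$ is noisy. Names of agents are local to their block.

Every block contains these agents.

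| Arrival | Children | Homes and their lists |
|---|---|---|
| $\tau$ | $q$ | $p$ (list below); $\quad u:\ q,f,x$ |
| $\tau+1$ | | $u^*:\ q,f,x$ |
| $\tau+4$ | $f,x$ | |

Signals are represented by children. In a variable block, $x$ represents the variable. In a gate block, $x$ represents the NOR output. A gate block whose input children form the set $Y$ also contains the following agents, where $x'$ represents the OR output.

| Arrival | Children | Homes and their lists |
|---|---|---|
| $\tau+1$ | $q'$ | $z:\ g\gg q'$ |
| $\tau+2$ | $b,k$ | $a:\ g\gg b,k$ |
| $\tau+3$ | $g$ | $r:\ b,k,Y,g$ |
| $\tau+4$ | $x'$ | $v:\ b,k,g,Y,x'$ |

In a gate block, $p$ lists $b\gg q,k,g$.

Each variable $i$, with block starting at $\tau_i$, has its own *wire*. For every noisy $t\ge\tau_i+2$, a child $y_t$ and a home $d_t$ arrive at $t$. For such $t<T$, let $t^+\le t+2$ be the next noisy period, and let a home $e_t$ arrive at $t+1$. The lists are

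$$d_t:\ y_{t^+}\gg y_t,\qquad e_t:\ y_t,\qquad d_T:\ o_i,\,y_T.$$

The home $p$ of variable block $i$ lists $y_{\tau_i+2}\gg q$. The *predecessor* of $y_t$ is the home that lists it before $\gg$.

All children are impatient. Each accepts the homes that list her and ranks them by this common order: all $e$ and $u^*$ homes; the $d$ homes, later arrivals first; then all $r$, all $z$, all $a$, all $p$, all $u$, and all $v$ homes. Remaining ties are broken in one fixed way. No agent has more than six neighbors.

A signal is *off* if it is matched. It is *on* if it is unmatched and all of its neighbors in its own block are matched. Under any spot matchings, it keeps either status until a home that reads it arrives.

A *play* from a state is an outcome in which each quiet period's spot matching begins some dynamically stable outcome from the state then reached. Spot matchings in noisy periods are arbitrary. Every dynamically stable outcome is a play.

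(i) *The child $x$ records the decision of $p$.* In a play from date $\tau$, child $q$ is matched at $\tau$ with $p$ or $u$, since otherwise she blocks with $u$.

Now consider any play in which $q$ has been matched before the quiet period $\tau+4$. If her partner is $p$, then $u$ and $u^*$ must take $f$ and $x$ at $\tau+4$, so $x$ is off. Otherwise exactly one of $u,u^*$ remains. It must take $f$, so $x$ is on.

(ii) *Gates are correct in every play.* Suppose that each input of a gate is on or off at date $\tau$. Take any spot matching at $\tau$ that leaves $p$ unmatched, and any dynamically stable continuation $m$.

If $q$ is still present at $\tau+1$, she must match with $u^*$. Thus $p$ does not get $q$ and is present at $\tau+2$. Also,

$$\text{if }a\text{ does not get }g,\text{ then }m(a)=(b,\tau+2),\tag{2}$$

because $a$ is the best neighbor of $b$ present at $\tau+2$.

**Case 1: some input is on.** That input is still unmatched at the start of $\tau+3$, whatever has happened before. In any dynamically stable outcome from that date, $r$ does not take $g$, since it would block with the input. So $z$ gets $g$ if it is present. Hence $z$, if present, secures $(g,\tau+3)$ at $\tau+2$, and therefore also at $\tau+1$. In $m$, then, $z$ gets $g$. By (2), $p$ does not get $b$.

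**Case 2: all inputs are off.** Suppose that $z$ gets $g$ in $m$. By (2), $a$ takes $b$ at $\tau+2$, and $p$ must then take $k$ in the same period. At $\tau+3$, the only remaining neighbor of $r$ is $g$, who prefers $r$ to $z$. They block. So $z$ does not get $g$, and it must take $q'$ at $\tau+1$.

Consider the state that $m$ reaches at $\tau+2$. A spot matching that leaves $a$ unmatched removes at most one of $b,k$, since their only other present neighbor is $p$. In any dynamically stable continuation, $r$ takes one of $b,k$. Since $z$ is gone, $a$ gets $g$. Thus $a$ secures $(g,\tau+3)$ and is unmatched at $\tau+2$ in $m$. It follows that $m(p)=(b,\tau+2)$.

Return to the quiet period $\tau$ of a play. In Case 1, $p$ must take $q$, who ranks it above $u$. In Case 2, $p$ secures $(b,\tau+2)$, so $q$ goes to $u$. By (i), $x$ carries the NOR of the inputs after $\tau+4$.

Next consider $x'$ in the same play. In Case 1, $p$ is gone, and $r,z,a$ take at most three children from among $b,k,g$ and an input that is on. At $\tau+4$, home $v$ therefore gets a child it prefers to $x'$, and $x'$ is on.

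In Case 2, homes $p,a,r$ can match only with $b,k,g$. Each lists all three and outranks $v$. If $v$ took one of these children, one of $p,a,r$ would never match and would block with her at $\tau+4$. So $v$ must take $x'$, which is off. Thus $x'$ carries the OR.

(iii) *Wires report backward.* Fix the wire of variable $i$. We prove two statements.

(a) *If a dynamically stable outcome from a date at most $\tau_i+2$ has $o_i$ off at the start of $T$, then every $d_t$ gets $(y_t,t)$.*

Home $d_t$ is the best neighbor of $y_t$ present at $t$. So they must match unless $d_t$ gets the first child on its list. This is impossible at $T$, and then at each earlier date by induction.

(b) *Let $t\ge\tau_i+2$ be noisy. Suppose that $o_i$ is on at the start of $T$ in every play from $(t,S)$. Then every outcome in $D(t,S)$ gives $(y_t,t)$ to the predecessor of $y_t$, if that home is present.*

By (D2), it suffices to show that $d_t$ does not take $y_t$. At $T$, it must take $o_i$. For $t<T$, take any spot matching that leaves $d_t$ unmatched, followed by any dynamically stable continuation. If $t^+=t+2$ and $y_t$ is still present at $t+1$, she must match with $e_t$. Hence $d_t$ is present at $t^+$.

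Since $t$ is noisy, the matchings from $t$ to $t^+-1$ are the beginning of a play. The state at $t^+$ therefore inherits the hypothesis. By backward induction, $d_t$ gets $(y_{t^+},t^+)$. So $d_t$ secures a match better than $(y_t,t)$, proving (b).

(iv) *Variables are chosen optimally.* For an assignment $\alpha$ to $\xi_1,\dots,\xi_{i-1}$, let $\operatorname{val}(\alpha)$ be the truth value of the remaining quantified formula. We claim the following for $i=n+1,\dots,1$.

*If the earlier variable signals encode $\alpha$ at the start of block $i$, then in every play from there, each $o_\ell$ is on at the start of $T$ if player $\ell$ wants $\operatorname{val}(\alpha)$, and is off otherwise.*

For $i=n+1$, apply (ii) to the gates in order. For $i\le n$, put $\tau=\tau_i$. Take any spot matching at $\tau$ that leaves $p$ unmatched, and any dynamically stable continuation. By the end of $\tau+1$, child $q$ has matched with $u$ or $u^*$, so $p$ is present at $\tau+2$. By (i), every play from that state turns $x$ on. By induction, every such play sets $o_i$ according to $\operatorname{val}(\alpha,\text{true})$.

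If player $i$ wants this value, (iii)(b) shows that $p$ secures $(y_{\tau+2},\tau+2)$. In a play from $\tau$, child $q$ then goes to $u$, and $\xi_i$ is set to true.

If player $i$ does not want it, (iii)(a) shows that $p$ never gets $y_{\tau+2}$ by waiting. In a play from $\tau$, home $p$ must then take $q$, and $\xi_i$ is set to false.

In both cases the chosen value $\alpha_i$ satisfies $\operatorname{val}(\alpha,\alpha_i)=\operatorname{val}(\alpha)$. The claim follows by induction.

For $i=1$, this argument shows that $p$ and $q$ match in period 1 exactly when the formula is false. ∎

**Theorem 5.** *Hardness in $\mathcal M(1,1)$.*

*Proof.* We may assume that the formula is in prenex form and its quantifier-free part is a conjunction of $M\ge1$ clauses.

*A game.* There are stages $1,\dots,N$, with $N$ odd. The home side owns the odd stages and the child side owns the even stages. Each stage has two *tokens*, and its owner keeps one.

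Assign the variables to stages in order, with existential variables at odd stages and universal variables at even stages. The tokens of a variable are labeled by its two literals. Then assign each clause its own later even stage, with tokens labeled *challenge* and *pass*. The remaining stages are dummies.

A *position* records what has been kept so far. We also allow positions in which some stages kept nothing. An existential literal is *available* if its token was kept. A universal literal is available if its token was not kept. The child side wins a final position exactly when:

1. every clause stage kept a token;
2. at least one clause is challenged; and
3. no challenged clause contains an available literal.

Winners at earlier positions are determined by backward induction, with each remaining stage keeping exactly one token. The home side wins the empty position exactly when the formula is true. Conditions 1–3 also show that an owner who wins after keeping nothing wins after keeping either token.

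*The market.* Take $K=1$ and $T=4N+1$. Stage $j$ occupies periods $t,\dots,t+3$, where $t=4j-3$. An odd stage has the agents below. An even stage is the same with homes and children exchanged.

| Arrival | Homes | Children |
|---|---|---|
| $t$ | $v_0:\ v_1,v_{-1}$; $\quad p:\ b,g\gg q$; $\quad r:\ q,x$ | $v_1:\ v_2\gg v_0$; $\quad q:\ p,r$ |
| $t+1$ | $v_2:\ v_3,v_1$ | $v_3:\ v_4\gg v_2$; $\quad x:\ r,\dots$; $\quad g:\ a\gg p,\dots$ |
| $t+2$ | $v_4:\ v_5,v_3$; $\quad a:\ b,v_5,g$ | $v_5:\ v_6\gg e,a,v_4$; $\quad b:\ p,a$ |
| $t+3$ | $v_6:\ v_7\gg v_5$; $\quad e:\ v_5$ | |

Here $v_{-1}$ is the previous stage's $v_6$, omitted when $j=1$, and $v_7$ is the next stage's $v_0$. For $j=N$, agent $v_7$ is a *target* child arriving at $T$. The tokens are $x$ and $g$. The dots stand for their neighbors arriving at $T$, which we now describe.

At $T$ there arrive the target, one child for each literal, and $M-1$ *pool* children. For each existential literal, a *guard* home also arrives. It lists that literal's token and then its literal child. The tokens that are homes complete their lists as follows:

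- a universal token lists its literal child;
- a pass token lists the pool;
- a challenge token lists the literal children of its clause, then the pool, then the target.

Dummy tokens have no further neighbors. Children arriving at $T$ rank their neighbors by one fixed order: guards, universal tokens, pass tokens, challenge tokens, and finally $v_6$ of stage $N$.

A stage is *settled* if at most one of its tokens is unmatched and that token, if any, has no unmatched neighbor within the stage. We regard that token as kept. No spot matching before $T$ can change what a settled stage keeps.

We prove the following by backward induction on $j$.

**Claim $j$.** *Suppose stages $1,\dots,j$ are settled at the start of period $4j+1$, and $v_6$ of stage $j$ is present. In every dynamically stable outcome from that state, $v_6$ gets $(v_7,4j+1)$ if and only if the owner of stage $j$ wins the recorded position.*

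For $j=N$, dynamic stability at $T$ is static stability. The kept tokens, the final arrivals, and $v_6$ have no unmatched neighbors outside this group, except possibly $v_5$, whom $v_6$ ranks last. The homes in the group therefore choose by serial dictatorship in the stated order.

After the guards and universal tokens choose, exactly the available literal children remain. The target is taken before $v_6$ chooses exactly when $M$ clause tokens reach the pool and at least one of them is a challenge. This is equivalent to conditions 1–3, proving Claim $N$.

Now assume Claim $j$. Fix a state at $t=4j-3$ in which the earlier stages are settled, with position $\sigma$. We show:

$$\begin{gathered}\text{In every dynamically stable outcome from this state, }v_0\text{ and }v_1\\ \text{match at }t\text{ if and only if the owner of stage }j\text{ wins }\sigma.\end{gathered}\tag{3}$$

If $v_0$ does not match with $v_1$ at $t$, it must match with $v_{-1}$ whenever that agent is present. Since owners alternate, (3) implies Claim $j-1$. For $j=1$, it is the theorem.

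All states below are reached from the fixed state by spot matchings. Call a choice of at most one token *winning* if the owner wins $\sigma$ extended by that choice. The argument is the same for odd and even stages.

(i) *If $v_5$ is present at $t+3$, then in any dynamically stable continuation, either it gets $(v_6,t+3)$ or the stage is settled at $t+4$ with a winning choice.*

Suppose $v_5$ does not get $v_6$. It must then match with $e$ at $t+3$. All neighbors of $p,r,a$ have arrived by $t+3$, so each of these agents is matched by then or never. One that is never matched would block at $t+3$ with any neighboring token left unmatched in that period. Thus a token that remains unmatched has no unmatched neighbor in the stage.

If both tokens remained, then $p,r,a$ would all be matched, with only $q$ and $b$ as possible partners. This is impossible, so the stage is settled. Finally, $v_6$ gets $(v_7,t+4)$, since otherwise it blocks with $v_5$. By Claim $j$, the choice is winning.

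(ii) *If the stage is settled at the start of $t+3$ with a winning choice, then $v_5$ does not get $v_6$ in any dynamically stable continuation.*

By Claim $j$, agent $v_6$ secures $(v_7,t+4)$.

(iii) *Lost states.* Call a state *lost* if neither token is winning, or if $x$ is not winning and $r$ has matched with $q$. Every successor of a lost state is lost.

The second alternative in (i) cannot occur from a lost state. If neither token is winning, keeping nothing is not winning either. If $r$ has matched with $q$, then $x$ is necessarily kept.

Hence in a lost state at $t+2$, agent $v_5$ secures $(v_6,t+3)$. In any dynamically stable continuation it is unmatched at $t+2$, so $v_3$, if present, gets $(v_4,t+2)$.

It follows that in a lost state at $t+1$, agent $v_3$ secures $(v_4,t+2)$. Then $v_1$, if present, gets $(v_2,t+1)$. In a lost state at $t$, therefore, $v_1$ secures $(v_2,t+1)$ and does not match with $v_0$. This proves (3) when the owner loses $\sigma$.

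(iv) *A winning owner keeps a winning token.* Suppose that the owner wins $\sigma$, and let $m$ be dynamically stable from the fixed state. There are two possibilities.

**Case 1: $p$ takes $q$ at $t$.** Then $r$ must take $x$ at $t+1$, and $a$ must take $b$ at $t+2$. The stage is settled at $t+3$ and keeps $g$.

**Case 2: $p$ is unmatched at $t$.** Then $r$ must take $q$ at $t$. Since $p$ and $q$ do not block, $p$ gets $(g,t+1)$, its only feasible match better than $(q,t)$. Again $a$ must take $b$. The stage is settled at $t+3$ and keeps $x$.

Note that $p$ and $b$ must match at $t+2$ in any dynamically stable continuation in which $p$ is present then.

Suppose that $x$ is not winning. We rule out Case 2. In that case the state at $t+1$ is lost and $q$ is gone. Any spot matching that leaves $g$ unmatched also leaves $p$ unmatched. In any dynamically stable continuation, $p$ takes $b$ at $t+2$, and $v_5$ is unmatched in that period by (iii). So $a$ must take $g$. Thus $g$ secures $(a,t+2)$, which it prefers to $(p,t+1)$. This contradicts Case 2.

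Suppose instead that $x$ is winning. We rule out Case 1 by showing that $p$ secures $(g,t+1)$. Take any spot matching at $t$ that leaves $p$ unmatched, and any dynamically stable continuation. At $t+1$, agent $p$ secures $(b,t+2)$, which is better than $(q,t+1)$. So $p$ does not get $q$, and $r$ matches with $q$ at $t$ or $t+1$.

If $p$ does not get $(g,t+1)$, it gets $(b,t+2)$. Then $g$ gets $(a,t+2)$, since otherwise it blocks with $p$ at $t+1$. The stage is now settled at $t+3$ and keeps $x$. By (ii), $v_5$ does not get $v_6$. But $v_5$ prefers $(a,t+2)$ to its other feasible matches, and $a$ prefers $v_5$ to $g$. They block at $t+2$, a contradiction.

Thus $m$ keeps $x$ when $x$ is winning. Otherwise it keeps $g$, which must then be winning.

By (ii), $v_5$ does not get $v_6$ in $m$. It does not get $a$ either, so it must match with $v_4$ at $t+2$. Then $v_3$ must match with $v_2$ at $t+1$, and $v_1$ must match with $v_0$ at $t$. This proves (3) and the theorem. ∎

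## Works Cited

Doval, Laura. "Dynamically Stable Matching." *Theoretical Economics*, vol. 17, no. 2, 2022, pp. 687–724. Numbered references follow arXiv:1906.11391.

Doval, Laura, and Pablo Schenone. "Consistent Conjectures in Dynamic Matching Markets." 2024. arXiv:2407.04857.

Hafalir, Isa E. "Stability of Marriage with Externalities." *International Journal of Game Theory*, vol. 37, 2008, pp. 353–369.

Hatfield, John William, and Paul R. Milgrom. "Matching with Contracts." *American Economic Review*, vol. 95, no. 4, 2005, pp. 913–935.

Highsmith, Terence, II. "A Dynamic Matching Framework for Faster Child Adoptions." 2024. arXiv:2411.09817.

Kawase, Yasushi, Yutaro Yamaguchi, and Yu Yokoi. "Subgame Perfect Equilibria of Sequential Matching Games." 2018. arXiv:1804.10353.

Sasaki, Hiroo, and Manabu Toda. "Two-Sided Matching Problems with Externalities." *Journal of Economic Theory*, vol. 70, no. 1, 1996, pp. 93–108.

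Stockmeyer, Larry J., and Albert R. Meyer. "Word Problems Requiring Exponential Time." *Proceedings of the Fifth Annual ACM Symposium on Theory of Computing*, 1973, pp. 1–9.
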